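# The Label Cost of Nearest Neighbor Covers Is Quadratic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The active domain adaptation algorithm of Berlind and Urner buys labels until every unlabeled target point has $k$ labeled points among its $k'$ nearest neighbors. We ask how many labels such a $(k,k')$-NN-cover can require. For $m\ge 16k'$ target points in $\mathbb R^d$, we show that the worst-case answer is, up to absolute constants,

$$\frac{m}{k'}\Big(k+\min\{d^2,\ d\log(m/k'),\ \log k'\}\Big).$$

The overhead above the nominal cost $km/k'$ therefore stops growing with the sample size, and levels off at a quadratic function of the dimension. For an arbitrary source sample, we also give a polynomial-time $O(d^2)$-approximation to the smallest cover, a matching integrality gap, and an approximation scheme for fixed $d$ and $k$. The greedy strategy proposed for this problem can lose a factor of $\Omega(\log m)$ even in the plane.

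## 1 Introduction

A learner that moves from a source task to a target task often has many source labels and has to pay for each target label. Berlind and Urner [1] turned the choice of which labels to buy into a geometric problem. Their algorithm, ANDA, extends the labeled set to a $(k,k')$-NN-cover of the target sample and then predicts with the $k$-nearest neighbor rule. Its loss guarantee does not depend on which cover is used. The size of the smallest cover is thus the label cost of the method.

The analysis in [1] identifies regions in which no queries are made, and it approximates the smallest cover within a logarithmic factor. It does not say how large that cover can be. Each point asks for $k$ labels among $k'$ neighbors, so one may hope that a $k/k'$ fraction of the $m$ target points is enough. *How far from the truth can this be?*

There are two standard approaches. Random sampling gives a cover of size $O((k+\min\{d\log(m/k'),\log k'\})\,m/k')$, whose overhead is unbounded in a fixed dimension. A cone argument in the style of Stone [2] gives $2^{O(d)}km/k'$. In this work we show that, for large samples and neighborhoods, the answer is $\Theta((k+d^2)\,m/k')$. One factor of $d$ comes from the VC-dimension of balls and the other from the doubling dimension. Our results are as follows.

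**Bounding the number of queries.** Theorem 1 shows that sampling, followed by one pass of repairs, uses at most $((1+\epsilon)k+O_\epsilon(d^2))\,m/k'$ labels in expectation. Theorem 2 shows that the term $d^2$ is necessary, even for i.i.d. samples from a density. Corollary 1 gives the worst-case cost for all $d$, $k$, $k'$ and $m\ge16k'$.

**Approximating the smallest cover.** Theorem 3 gives an $O(d^2)$-approximation for every source sample and all $k,k'$, in time polynomial in both the sample size and $d$. Theorem 4 gives a $(1+\epsilon)$-approximation when $d$ and $k$ are fixed. Both have versions with the query safety property of [1].

**A separation from the greedy strategy.** Proposition 1 shows that the logarithmic ratio of EMMA, the greedy strategy of [1], is attained in the plane. Our guarantees therefore cannot be obtained by a better analysis of that strategy.

For $k=1$ and an empty source, a cover is a dominating set of the directed $k'$-nearest neighbor graph. As far as we know, the $d^2$ bounds are new in that case too. Appendix A discusses earlier work and the origins of our tools.

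### 1.1 Notation

We work in Euclidean space $\mathbb R^d$ and write $B(c,\sigma)$ for a closed ball. The source sample $S$ and target sample $T$ are finite and disjoint, with $|T|=m$. Throughout, $1\le k\le k'\le m$ and $k'\ge2$. We assume that the distances from each $x\in T$ to the points of $S\cup T$ are distinct. An arbitrarily small perturbation achieves this, and amounts to one way of breaking ties.

For $x\in T$, let $B_x=B(x,\rho_x)$ be the smallest ball around $x$ that contains $k'$ points of $S\cup T$, counting $x$ itself. The *neighborhood* and *demand* of $x$ are

$$N(x)=B_x\cap T,\qquad r_x=\max\{0,\ k-|B_x\cap S|\}.$$

A set $Q\subseteq T$ *satisfies* $x$ if $x\in Q$ or $|N(x)\cap Q|\ge r_x$. It is a *cover* if it satisfies every $x\in T$. This says exactly that $S\cup Q$ is a $(k,k')$-NN-cover for $T$ in the sense of [1].

Let $U=\{x\in T:r_x>0\}$ and $V=\bigcup_{x\in U}N(x)$. The strategy Safe of [1] queries all of $U$, and a cover is *query safe* if it lies in $U$. For $U\subseteq A\subseteq T$, let $\mathrm{OPT}_A$ be the size of the smallest cover contained in $A$, and put $\mathrm{OPT}=\mathrm{OPT}_T$.

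For $p:T\to[0,1]$ we write $p(W)=\sum_{y\in W}p_y$. A *$p$-sample* contains each $y\in T$ independently with probability $p_y$. For $0<\epsilon\le1/2$ we set

$$\Delta_\epsilon=C\epsilon^{-2}d\,(d+\ln(1/\epsilon)),$$

where $C\ge1$ is a sufficiently large absolute constant.

## 2 The algorithm

Each of our strategies chooses an initial set and completes it with the same routine.

> **Algorithm 1** Sweep: Complete a set to a cover
>
> **input** Initial set $Q\subseteq T$
> **for** $x\in T$, in order of nondecreasing $\rho_x$: if $Q$ does not satisfy $x$, add $x$ to $Q$
> **return** $Q$

Sweep always returns a cover, and it only adds points of $U$. The simplest initial set is a uniform sample.

> **Algorithm 2** Sample-Sweep
>
> **input** Samples $S,T$, parameters $k,k',\epsilon$
> Set $p_y=\min\{1,\ (k/(1-\epsilon)+\Delta_\epsilon)/k'\}$ on $V$, and $p_y=0$ elsewhere
> **return** Sweep($Z$) for a $p$-sample $Z$

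To compete with the best cover of a given input, we take the probabilities from a relaxation. Let $\mathrm{LP}_A$ be the minimum of $\sum_y z_y$ over all $z\in[0,1]^T$ that vanish outside $A$ and satisfy

$$\sum_{y\in N(x)\setminus\{x\}}\min\{z_y,\,1-z_x\}\ \ge\ r_x(1-z_x)\qquad\text{for all }x\in U.\tag{1}$$

With an auxiliary variable for each minimum, this is a linear program of polynomial size. The indicator of any cover in $A$ is feasible, so $\mathrm{LP}_A\le\mathrm{OPT}_A$.

> **Algorithm 3** LP-Sweep
>
> **input** Samples $S,T$, parameters $k,k'$, a set $A$ with $U\subseteq A\subseteq T$
> Compute an optimal solution $z$, and put $\Delta=\Delta_{1/2}$ and $H=\{y:2\Delta z_y\ge1\}$
> Set $p_y=2\Delta z_y$ outside $H$, and $p_y=0$ on $H$
> **return** Sweep($H\cup Z$) for a $p$-sample $Z$

None of these strategies looks at labels, so the loss bound of [1, Theorem 1] applies to each of them. LP-Sweep with $A=U$ is query safe, so it also inherits [1, Theorem 2].

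## 3 Performance guarantees

We first bound the size of a cover in absolute terms, and then relative to the optimum. All proofs for this section are in Appendix C.

### 3.1 Bounding the number of queries

Large balls that pass near a common location fall into $2^{O(d)}$ groups, such that within a group every ball contains the centers of the smaller ones. Since Sweep buys centers, it cannot buy many from one group. To state this, define the *deficit* of $x$ as $r_x-|N(x)\cap Q_0|$, where $Q_0$ is the input of Sweep.

**Lemma 1.** *Let $G$ be a ball of radius $\sigma\ge0$ and let $s\ge1$. Sweep adds at most $9^ds$ points $x$ that have deficit at most $s$, radius $\rho_x\ge\sigma$, and $B_x\cap G\ne\emptyset$.*

Used alone, this lemma gives bounds that are exponential in $d$. The main step is to show that a modest random sample absorbs the exponential factor.

**Lemma 2.** *Let $0<\epsilon\le1/2$, let $H\subseteq T$, and let $p:T\to[0,1]$ vanish on $H$. Put $r'_x=r_x-|N(x)\cap H|$. Suppose that every $x\notin H$ with $r'_x>0$ satisfies*

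$$p(N(x))\ge\max\{\Delta_\epsilon,\ r'_x/(1-\epsilon)\}.$$

*If $Z$ is a $p$-sample, then Sweep($H\cup Z$) adds at most $\epsilon\,p(T)$ points in expectation.*

The proof groups $T$ into clusters that are $2^{\Theta(d)}$ times heavier than a neighborhood. There are so few of these that we can pay the price of Lemma 1 for each one. This handles every ball that is larger than the first cluster it meets.

Every other neighborhood lies in a window around its cluster, and the window is again only $2^{O(d)}$ times heavier than the neighborhood. Uniform convergence inside a window costs the VC-dimension times the logarithm of this ratio, which is $O(d^2)$.

**Theorem 1.** *For all $S,T\subseteq\mathbb R^d$ and $0<\epsilon\le1/2$, Sample-Sweep returns a cover $Q$ with*

$$\mathbb E|Q|\le\big((1+4\epsilon)k+2\Delta_\epsilon\big)\frac{|V|}{k'}.$$

*In particular, $\mathrm{OPT}=O((k+d^2)\,m/k')$.*

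The bound adapts to the source through $|V|$, which counts only the neighbors of target points that the source fails to support. For the lower bound, let

$$\Phi=\min\{d^2,\ d\ln(m/k'),\ \ln k'\}.$$

**Theorem 2.** *There are absolute constants $c,\Phi_0>0$ with the following property. Whenever $m\ge16k'$ and $\Phi\ge\Phi_0$, some distribution $D_T$ with a density on $\mathbb R^d$ satisfies, for $S=\emptyset$ and every $1\le k\le k'$,*

$$\mathbb E_{T\sim D_T^m}[\mathrm{OPT}]\ge c\,\Phi\,m/k'.$$

**Corollary 1.** *For all $d\ge1$ and $m\ge16k'$, the maximum of $\mathrm{OPT}$ over all $S,T\subseteq\mathbb R^d$ with $|T|=m$ is $\Theta((k+\Phi)\,m/k')$, with absolute constants.*

Thus, once $k'$ and $m/k'$ are large in terms of $d$, there is a threshold at $k\asymp d^2$. The worst-case cost is $(1+o(1))km/k'$ when $k/d^2\to\infty$, and it exceeds $km/k'$ by an unbounded factor when $k/d^2\to0$.

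### 3.2 Bounding the approximation ratio

If $k\ge\ln k'$, the upper bound in Corollary 1 already follows from a Chernoff bound. A large $k$ does not help in the same way with approximation, since the source can leave any mixture of demands between $1$ and $k$. The next guarantee holds for every such mixture.

**Theorem 3.** *For all $S,T\subseteq\mathbb R^d$ and $U\subseteq A\subseteq T$, LP-Sweep runs in polynomial time and returns a cover $Q\subseteq A$ with*

$$\mathbb E|Q|\le3\Delta_{1/2}\,\mathrm{LP}_A=O(d^2)\,\mathrm{OPT}_A.$$

*For every sufficiently large $d$, there is an input with $\mathrm{OPT}\ge c\,d^2\,\mathrm{LP}_T$.*

In fixed dimension, more computation gets past this integrality gap. The algorithm is described in Appendix B.

**Theorem 4.** *Fix $d$, $k$ and $0<\epsilon\le1$. There is a deterministic polynomial-time algorithm that, given $S,T\subseteq\mathbb R^d$, $k'$ and $U\subseteq A\subseteq T$, returns a cover $Q\subseteq A$ with $|Q|\le(1+\epsilon)\mathrm{OPT}_A$.*

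We do not know whether Theorem 4 extends to unbounded $k$. Nor do we know whether a ratio of $o(d^2)$ is possible in time polynomial in $d$.

## 4 An example

For $k=1$, EMMA repeatedly selects the point that lies in the most neighborhoods of unsatisfied points, with a bonus of one if the point is itself unsatisfied. Appendix D gives a planar sample that misleads it.

**Proposition 1.** *For infinitely many $m$ there is an input in $\mathbb R^2$, with $S=\emptyset$ and $k=1$, on which $\mathrm{OPT}=O(1)$ while EMMA and Safe-EMMA make $\Omega(\log m)$ queries.*

## References

[1] C. Berlind and R. Urner, "Active nearest neighbors in changing environments." A version appears in *ICML*, 2015.

[2] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, 1977.

[3] S. Kpotufe and G. Martinet, "Marginal singularity, and the benefits of labels in covariate-shift," arXiv:1803.01833.

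[4] A. Guo et al., "Regularized transport weights: A principled approach for active domain adaptation," arXiv:2611.39072.

[5] T.-H. H. Chan, M. Dinitz, and A. Gupta, "Spanners with slack," in *ESA*, 2006.

[6] C. Jung, S. Kannan, and N. Lutz, "A center in your neighborhood: Fairness in facility location," arXiv:1908.09041.

[7] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[8] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *J. Amer. Math. Soc.*, 2013.

[9] A. Kupavskii, N. H. Mustafa, and J. Pach, "New lower bounds for ε-nets," in *SoCG*, 2016.

[10] X. Cao, W. Xiao, and W. Zhao, "Tight bounds for strong ε-nets for three-dimensional balls and axis-parallel ellipses," arXiv:2612.15139.

[11] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, 1995.

[12] C. Chekuri, K. L. Clarkson, and S. Har-Peled, "On the set multi-cover problem in geometric settings," in *SoCG*, 2009.

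[13] N. H. Mustafa and S. Ray, "Improved results on geometric hitting set problems," *Discrete Comput. Geom.*, 2010.

[14] S. Har-Peled and K. Quanrud, "Approximation algorithms for polynomial-expansion and low-density graphs," arXiv:1501.00721.

[15] J. DeVinney and C. E. Priebe, "A new family of proximity graphs: Class cover catch digraphs," *Discrete Appl. Math.*, 2006.

[16] Z. Füredi and P. A. Loeb, "On the best constant for the Besicovitch covering theorem," *Proc. Amer. Math. Soc.*, 1994.

[17] P. Carmi, S. Dolev, S. Har-Peled, M. J. Katz, and M. Segal, "Geographic quorum system approximations," *Algorithmica*, 2005.

[18] S. Har-Peled and N. Kumar, "Down the rabbit hole: Robust proximity search and density estimation in sublinear space," in *FOCS*, 2012.

[19] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *SODA*, 2000.

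[20] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

## A Related work

Kpotufe and Martinet [3] refine the procedure of [1] to obtain nearly minimax transfer rates. Other label-independent query rules optimize transport objectives [4]. These works address different questions from the size of the smallest cover.

For $k=1$, the problem becomes easy if each radius may be doubled: $m/k'$ points then suffice in any metric space [5, 6]. Jung, Kannan and Lutz [6] interpret this as individual fairness in facility location, and show that some stretch is unavoidable even in the plane. For $k=1$ and empty initial and source sets, Sweep is their Algorithm 3 with $\alpha=1$. In their language, Corollary 1 says that exact fairness in $\mathbb R^d$ costs a factor of $\Theta(d^2)$ in the number of centers, in the worst case.

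An $\varepsilon$-net has to meet every ball that holds an $\varepsilon$ fraction of the data, wherever its center lies. Nets of size $O((d/\varepsilon)\log(1/\varepsilon))$ exist by the line of work begun in [7]. This is tight for $d\ge4$ [8, 9] and, by a recent result, for $d=3$ [10]. Theorem 1 shows that the logarithm can be capped at $O(d)$ when the balls are centered at data points.

The net approach gives approximation ratios logarithmic in the optimum for hitting set and multicover in bounded VC-dimension [11, 12]. Local search gives approximation schemes for hitting disks in the plane [13], which includes our case $d=2$, $k=1$. It also gives schemes for domination in graphs of polynomial expansion [14], a class that contains nearest neighbor graphs when $d$ and $k'$ are bounded. Theorem 4 allows any fixed $d$ and unbounded $k'$. The approximation guarantees in Theorems 3 and 4 never use how the radii were chosen. They therefore also apply to domination in other digraphs defined by balls around data points, such as those of [15].

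Our ingredients have the following origins.

- Lemma 1 is a variant of the packing arguments of Besicovitch and Stone [2], using radial projection as in [16].
- The clusters in Lemma 3 form a weighted quorum clustering [17]. Assigning a ball to the first cluster it meets follows [18], where clusters have the size of a neighborhood. Ours are exponentially heavier.
- Lemma 4 is the Vapnik–Chervonenkis relative deviation bound, adapted to independent inclusions.
- Lemma 5 is the construction of [8], extended to higher dimension as in [9]; see also the path argument in [10, Lemma 2.1]. We prove it because we need its exact parameters.
- Constraint (1) is a compact form of knapsack cover inequalities [19], and the choice of shells in Appendix B is a form of shifting [20].

## B Finding a near-minimum cover

The scheme of Theorem 4 cuts $T$ into pieces that each need boundedly many labels. It solves the pieces exactly and leaves the neighborhoods that were cut to Sweep. Put

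$$b=9^dk,\qquad J=\lceil2b^27^d/\epsilon\rceil,\qquad K=\lceil2b^2(13J)^d/\epsilon\rceil.$$

> **Algorithm 4** Split-Sweep
>
> 1. Compute $Y=\mathrm{Sweep}(\emptyset)$ and set $T_1=T$.
> 2. For $i=1,2,\dots$, as long as $|Y\cap T_i|\ge K$:
>    - Find a smallest ball $B(c_i,\sigma_i)$ with $c_i\in T_i$ that contains at least $K$ points of $Y\cap T_i$.
>    - Divide $\{y:\sigma_i<\|y-c_i\|\le3\sigma_i\}$ into $J$ concentric shells of equal width, and select one with the fewest points of $Y\cap T_i$.
>    - Let $G_i$ be the ball bounded by the middle sphere of that shell. Set $P_i=T_i\cap G_i$ and $T_{i+1}=T_i\setminus P_i$.
> 3. If this took $q$ rounds, set $P_{q+1}=T_{q+1}$.
> 4. For each $i\le q+1$, search by increasing size for a smallest $Q_i\subseteq A\cap P_i$ that satisfies every $x$ with $N(x)\subseteq P_i$.
> 5. Return $\mathrm{Sweep}(\bigcup_iQ_i)$.

## C Proofs

We use the standard volume bound: a ball of radius $R$ contains at most $(1+2R/r)^d$ points with pairwise distances at least $r$. Hence it can be covered by that many balls of radius $r$.

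### C.1 Proof of Lemma 1

If $\sigma=0$, enlarge $G$ to radius $\min_x\rho_x>0$. After translating and scaling, we may thus assume $G=B(0,1)$. Each point being counted has $\rho_x\ge\max\{1,\|x\|-1\}$.

Let $\pi(x)=x$ if $\|x\|\le2$, and $\pi(x)=2x/\|x\|$ otherwise. Partition $B(0,2)$ into at most $9^d$ sets of diameter at most $1$, and group the counted points by the set that contains $\pi(x)$. We claim that two points of one group satisfy

$$\|x-x'\|\le\max\{\rho_x,\rho_{x'}\}.$$

Assume $\|x\|\ge\|x'\|$. If $\|x\|\le2$, the distance is at most $1$. Otherwise put $a=\max\{2,\|x'\|\}$, so that $x'=(a/2)\pi(x')$. Then

$$\|x-x'\|\le\|x-\tfrac a2\pi(x)\|+\tfrac a2\|\pi(x)-\pi(x')\|\le\|x\|-a+\tfrac a2\le\|x\|-1\le\rho_x.$$

The last point added from a group has the largest radius, so its neighborhood contains the whole group. It was unsatisfied when its turn came. The size of the group is therefore at most the deficit of that point, which is at most $s$. □

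### C.2 Proof of Lemma 2

We need a decomposition and a sampling bound. The decomposition rests on the following observation.

**Claim 1.** *Let $p:T\to[0,1]$ and $T'\subseteq T$ with $p(T')\ge K>1$. Let $B(c,\sigma)$ be a smallest ball with $c\in T'$ and $p(T'\cap B(c,\sigma))\ge K$. Then $\sigma>0$ and $p(T'\cap B(c,3\sigma))\le7^dK$.*

*Proof.* A single point weighs less than $K$, so $\sigma>0$. Take a maximal subset of $T'\cap B(c,3\sigma)$ with pairwise distances at least $\sigma$. It has at most $7^d$ points, and the open balls of radius $\sigma$ around them cover $T'\cap B(c,3\sigma)$. By minimality of $\sigma$, each of these open balls holds weight less than $K$ from $T'$. □

**Lemma 3.** *For $p:T\to[0,1]$ and $K>1$, there are balls $G_1,\dots,G_q$ with $q\le p(T)/K$ and sets $W_1,\dots,W_{q+1}\subseteq T$ such that:*

*(a) $p(W_i)\le7^dK$ for every $i$, and $\sum_ip(W_i)\le7^dp(T)$;*

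*(b) for every $x\in T$, either $N(x)$ lies in some $W_i$, or $B_x$ meets some $G_i$ of radius at most $\rho_x$.*

*Proof.* Set $T_1=T$. While $p(T_i)\ge K$, let $G_i=B(c_i,\sigma_i)$ be the ball of Claim 1 for $T'=T_i$, and put

$$W_i=T_i\cap B(c_i,3\sigma_i),\qquad T_{i+1}=T_i\setminus G_i.$$

Finally put $W_{q+1}=T_{q+1}$. Each round removes weight at least $K$, so $qK+p(W_{q+1})\le p(T)$. With Claim 1, this gives the bound on $q$ and part (a).

For (b), take the largest $i$ with $N(x)\subseteq T_i$. If $i=q+1$, we are done. Otherwise $B_x$ meets $G_i$. Then either $\rho_x\ge\sigma_i$, or $B_x\subseteq B(c_i,3\sigma_i)$ and hence $N(x)\subseteq W_i$. □

**Lemma 4.** *Let $Z$ be a $p$-sample, let $W\subseteq T$ have $p(W)\le w$, and let $0<\mu\le w$ and $0<\epsilon\le1/2$. The probability that some ball $B$ has*

$$p(B\cap W)\ge\mu\qquad\text{and}\qquad|Z\cap B\cap W|<(1-\epsilon)\,p(B\cap W)$$

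*is at most $2\big(128w/(\epsilon^2\mu)\big)^{d+1}e^{-\epsilon^2\mu/64}$.*

*Proof.* We may assume $\epsilon^2\mu\ge8$, since otherwise the bound exceeds $1$. Restrict everything to $W$ and let $Z'$ be an independent copy of $Z$. For a ball $B$, write $a=|Z\cap B|$ and $a'=|Z'\cap B|$.

Given $Z$ and a ball as in the statement, Chebyshev's inequality gives $a'\ge(1-\epsilon/2)p(B\cap W)$ with probability at least $1/2$. In that case $\sqrt{a'}-\sqrt a\ge\epsilon\sqrt\mu/4$, and so

$$a'-a\ge(\epsilon\sqrt\mu/4)\sqrt{a+a'}>0.\tag{2}$$

The probability in the statement is thus at most twice the probability that some ball satisfies (2).

Condition on $Z\cup Z'$ and $Z\cap Z'$. For a fixed ball, $a+a'$ is now fixed, and $a'-a$ is a sum of at most $a+a'$ independent fair signs. By Hoeffding's inequality, (2) has probability at most $e^{-\epsilon^2\mu/32}$.

Balls have VC-dimension $d+1$. By Sauer's lemma, for every $0<\theta\le1$ the number of their traces on the $n=|Z\cup Z'|$ points is at most

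$$\sum_{i\le d+1}\binom ni\le\theta^{-(d+1)}(1+\theta)^n.$$

Since $\mathbb E(1+\theta)^n\le e^{2\theta w}$, the choice $\theta=\epsilon^2\mu/(128w)$ completes the proof. □

*Proof of Lemma 2.* Every point $x$ added by Sweep lies outside $H$ and has $|Z\cap N(x)|<r'_x$. The hypothesis therefore gives

$$p(N(x))\ge\Delta_\epsilon\qquad\text{and}\qquad|Z\cap N(x)|<r'_x\le(1-\epsilon)\,p(N(x)).\tag{3}$$

Fix an integer $j\ge0$ and put $\mu=2^j\Delta_\epsilon$. Let $F_j$ be the set of added points with $\mu\le p(N(x))<2\mu$. Their deficits are at most $2\mu$. It suffices to show that $\mathbb E|F_j|\le\epsilon2^{-j}p(T)/2$, and then to sum over $j$.

Apply Lemma 3 with $K=8\cdot9^d2^j\mu/\epsilon$. The resulting balls and sets do not depend on $Z$. By Lemma 1, the number of $x\in F_j$ for which $B_x$ meets some $G_i$ of radius at most $\rho_x$ is at most

$$\frac{p(T)}K\cdot9^d\cdot2\mu=\frac{\epsilon2^{-j}}4\,p(T).\tag{4}$$

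Every other point of $F_j$ belongs to one of the sets $F_{j,i}=\{x\in F_j:N(x)\subseteq W_i\}$. By Lemma 1 with $\sigma=0$, each point of $T$ lies in at most $2\cdot9^d\mu$ neighborhoods of points of $F_j$. Hence

$$\mu|F_{j,i}|\le\sum_{x\in F_{j,i}}p(N(x))\le2\cdot9^d\mu\,p(W_i).$$

If $x\in F_{j,i}$, then $B_x\cap W_i=N(x)$, so by (3) the event of Lemma 4 occurs for $W_i$. Taking $w=7^dK$, we obtain

$$\mathbb P[F_{j,i}\ne\emptyset]\le\beta_j:=2\big(2^{10+j}63^d\epsilon^{-3}\big)^{d+1}\exp\big(-2^j\epsilon^2\Delta_\epsilon/64\big).$$

By Lemma 3(a), $\sum_i\mathbb E|F_{j,i}|\le2\cdot63^d\beta_j\,p(T)$. This is at most $\epsilon2^{-j}p(T)/4$ provided that

$$\frac{C}{64}\,2^jd\,\big(d+\ln\tfrac1\epsilon\big)\ \ge\ (d+1)\ln\big(2^{10+j}63^d\epsilon^{-3}\big)+\ln\big(2^{4+j}63^d\epsilon^{-1}\big).$$

The right side is $O(d(d+j+\ln(1/\epsilon)))$, so one absolute constant $C$ works for all $j$, $d$ and $\epsilon$. Adding (4) gives the required bound on $\mathbb E|F_j|$. □

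### C.3 Proof of Theorem 1

Put $a=k/(1-\epsilon)+\Delta_\epsilon$. If $a\ge k'$, then $Z=V$ is already a cover, of size at most $a|V|/k'$. Otherwise let $x\in U$. Its neighborhood lies in $V$ and has $k'-(k-r_x)$ points, so

$$p(N(x))\ge a-(k-r_x)\ge r_x/(1-\epsilon)+\Delta_\epsilon.$$

Lemma 2 with $H=\emptyset$ gives $\mathbb E|Q|\le(1+\epsilon)a|V|/k'$. Finally, $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$. □

### C.4 Proof of Theorem 2

We start from a family of halfspaces that is expensive to hit.

**Lemma 5** (after [8, 9])**.** *Let $t,L\ge1$ be integers, $h=tL$ and $n=h2^L$. There are $n$ distinct vectors $\varphi_a$ and $4^h$ distinct vectors $\psi_\omega$ in $\mathbb R^{4t}$ with the following property. For every set $Z$ of at most $n/4$ indices $a$, one of the sets $R_\omega=\{a:\langle\varphi_a,\psi_\omega\rangle\le4\}$ is disjoint from $Z$ and has at least $h/2$ elements.*

*Proof.* First let $t=1$. The indices are the pairs $(i,s)$ with $1\le i\le L$ and $s\in\{0,1\}^L$. For $u,v\in\{0,1\}^L$, define

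$$R_{u,v}=\{(i,s):\ s_j=u_j\text{ for }j\le i,\ \ s_j=v_j\text{ for }j\ge i\}.$$

Read $u$ as a binary integer $\bar u$ with $u_1$ most significant, and read $v$ as $\bar v$ with $v_L$ most significant. Membership of $(i,s)$ then says that $\bar u\in[\alpha,\beta]$ and $\bar v\in[\alpha',\beta']$, for two integer intervals that determine $(i,s)$. Put

$$\varphi_{(i,s)}=(5^\alpha,5^{-\beta},5^{\alpha'},5^{-\beta'}),\qquad\psi_{u,v}=(5^{-\bar u},5^{\bar u},5^{-\bar v},5^{\bar v}).$$

The inner product is at most $4$ if $(i,s)\in R_{u,v}$, and at least $5$ otherwise.

Now let $Z$ be any set of indices. Let $Z_i$ consist of the strings $s$ with $(i,s)\in Z$, together with those obtained from them by flipping bit $i$. Let $\tau_i$ flip bit $i$ on $Z_i$ and fix all other strings. This is a permutation of $\{0,1\}^L$.

Choose $v$ uniformly at random, and set $s^0=v$, $s^i=\tau_i(s^{i-1})$ and $u=s^L$. The set $R_{u,v}$ has an element with first coordinate $i$ exactly when $u_i=v_i$, that is, when $s^{i-1}\notin Z_i$. That element is $(i,s^{i-1})$, which is not in $Z$. Each $s^{i-1}$ is uniform, so for some choice of $v$,

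$$R_{u,v}\cap Z=\emptyset\qquad\text{and}\qquad|R_{u,v}|\ge L-2|Z|/2^L.$$

For general $t$, place $t$ copies of the vectors $\varphi$ in disjoint blocks of four coordinates. Let the $\psi_\omega$ be all concatenations of $t$ vectors $\psi_{u,v}$. Choosing $(u,v)$ separately in each block gives a set disjoint from $Z$ of size at least $tL-2|Z|/2^L\ge h/2$. □

We will turn these halfspaces into neighborhoods by adding distant centers. The difficulty is that the centers can be queried too, and one of them may satisfy many others. We therefore repeat the entire family of centers in $n$ well-separated directions. This is possible while $n$ is at most exponential in $d$, so both $t$ and $L$ can be of order $d$.

*Proof of Theorem 2.* **Parameters.** Put

$$t_0=\lfloor d/8\rfloor,\qquad L_0=\min\{\lfloor d/32\rfloor,\ \lfloor\log_2(m/k')\rfloor-3\},\qquad h_0=\lfloor\log_{64}k'\rfloor.$$

If $\Phi_0$ is large, then so are $d$ and $k'$, and these three integers are positive. Let $L=\min\{L_0,h_0\}$ and $t=\min\{t_0,\lfloor h_0/L\rfloor\}$. Then $h=tL$ satisfies

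$$h\ge\min\{t_0L_0,\ h_0/2\}=\Omega(\Phi),\qquad64^h\le k',\qquad2^{L+3}k'\le m.$$

Moreover, $n=h2^L\le d^22^{d/32}\le e^{d/16}$ because $d$ is large.

Let $d'=d-4t\ge d/2$. By Hoeffding's inequality, a maximal subset of $\{\pm1/\sqrt{d'}\}^{d'}$ with pairwise inner products below $1/2$ has at least $e^{d'/8}\ge n$ members. So we may fix unit vectors $e_1,\dots,e_n\in\mathbb R^{d'}$ with pairwise distances greater than $1$.

**One gadget.** Using Lemma 5, define *sites* $y_a=(\varphi_a,0)$ and *probes* $x_{\omega,j}=(-M\psi_\omega,\Lambda e_j)$ in $\mathbb R^d$. We call $j$ the direction of the probe. We have

$$\|x_{\omega,j}-y_a\|^2=2M\langle\varphi_a,\psi_\omega\rangle+\|\varphi_a\|^2+M^2\|\psi_\omega\|^2+\Lambda^2.$$

Choose $M$ so large that every $x_{\omega,j}$ is strictly closer to each site in $R_\omega$ than to any site outside $R_\omega$. Then choose $\Lambda$ so large that every probe is strictly closer to each site than to any probe of another direction. This is possible because, as $\Lambda\to\infty$, the former distances are $\Lambda+o(1)$ and the latter are at least $\Lambda\min_{j\ne j'}\|e_j-e_{j'}\|$.

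**The distribution.** Give each site probability $4k'/(hm)$ and each probe probability $4k'/(h4^hm)$. A gadget then has total probability $2^{L+3}k'/m$. Take

$$g=\lfloor m/(2^{L+3}k')\rfloor\ge m/(2^{L+4}k')$$

copies, far apart compared with their diameter, and put any remaining probability at one more distant location. Spread each atom uniformly over a ball small enough to preserve all the strict comparisons above. This defines $D_T$.

Call a gadget *full* if each of its sites and probes receives at least half its expected number of sample points. There are at most $2h8^h$ sites and probes, each with expectation at least $4\cdot16^h/h$. By Chernoff's bound, a gadget fails to be full with probability at most $2h8^he^{-16^h/(2h)}<1/2$.

**The cost of a full gadget.** Suppose that $Q$ has at most $n/4$ points in a full gadget. By Lemma 5, some $R_\omega$ consists of at least $h/2$ sites, none of which holds a point of $Q$. These sites hold at least $k'$ sample points in total. There is also a direction $j$ in which no probe holds a point of $Q$.

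Let $x$ be a sample point at $x_{\omega,j}$. By the distance comparisons, every point of $N(x)$ lies at a site of $R_\omega$ or at a probe of direction $j$. Hence $N(x)\cap Q=\emptyset$, and $Q$ is not a cover. We conclude that

$$\mathbb E[\mathrm{OPT}]\ge\frac g2\cdot\frac n4\ge\frac{hm}{128k'}.\qquad\square$$

### C.5 Proof of Corollary 1

For the lower bound, let $S=\emptyset$ and let $T$ consist of $\lfloor m/k'\rfloor$ distant groups of at least $k'$ points each. Every group needs $k$ labels. This suffices when $\Phi<\Phi_0$. Otherwise we take the larger of this bound and that of Theorem 2.

Theorem 1 gives the upper bound with $d^2$ in place of $\Phi$. For the other two terms, let $Z$ be a sample with the constant probability $p=(2k+\mu)/k'$, where $\mu$ is chosen below. If $p\ge1$, the cover $T$ is small enough. Otherwise each $x\in U$ has $p(N(x))\ge k+r_x+\mu$. An unsatisfied point therefore has $|Z\cap N(x)|<p(N(x))/2$.

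With $\mu=8\ln k'$, Chernoff's bound shows that each point is unsatisfied with probability at most $1/k'$. Adding these points gives a cover of expected size at most $(2k+8\ln k'+1)m/k'$.

With $\mu=C'd\ln(m/k')$, apply Lemma 4 to $W=T$ with $\epsilon=1/2$, threshold $k+\mu$, and $w=2(k+\mu)m/k'$. The probability that $Z$ is not a cover is at most $2(1024m/k')^{d+1}e^{-\mu/256}$, which is below $1/2$ for a large absolute constant $C'$. By Markov's inequality, some outcome is a cover of size at most $2pm$. □

### C.6 Proof of Theorem 3

Let $x\notin H$ have $r'_x=r_x-|N(x)\cap H|>0$. Since $\Delta\ge2$, we have $z_x<1/2$. In (1), bound the terms with $y\in H$ by $1-z_x$ and the other terms by $z_y$. This gives

$$\sum_{y\in N(x)\setminus H}z_y\ge r'_x(1-z_x)\ge r'_x/2.$$

Hence $p(N(x))\ge\Delta r'_x\ge\max\{\Delta,2r'_x\}$. Lemma 2 with $\epsilon=1/2$ now yields

$$\mathbb E|Q|\le|H|+\tfrac32\,p(T)\le3\Delta\sum_yz_y.$$

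Both $H$ and $Z$ lie in $A$, and Sweep adds only points of $U$. So $Q\subseteq A$.

For the gap, let $k=1$ and $S=\emptyset$. The constant vector $z_y=1/k'$ satisfies (1), so $\mathrm{LP}_T\le m/k'$. Choose $k'$ and $m$ so that $\Phi=d^2$, and apply Theorem 2. □

### C.7 Proof of Theorem 4

We use the notation of Appendix B. Let $Q^*\subseteq A$ be an optimal cover. Every cover meets $N(x)$ for every $x\in U$, and all deficits are at most $k$. By Lemma 1, each point of $Q^*$ lies in at most $b$ neighborhoods of points of $Y$. Therefore

$$|Y|\le b\,\mathrm{OPT}_A\qquad\text{and}\qquad q\le b\,\mathrm{OPT}_A/K.$$

Both $Y\cap P_i$ and $Q^*\cap P_i$ are feasible in step 4. Claim 1, applied to the indicator of $Y$, gives $|Y\cap P_i|\le7^dK$. Each search therefore examines $m^{O(7^dK)}$ sets. Since the pieces are disjoint, $\sum_i|Q_i|\le\mathrm{OPT}_A$.

Let $x$ be added in step 5, so that $N(x)$ lies in no piece. Assign $x$ to the largest $i$ with $N(x)\subseteq T_i$. Then $i\le q$, and $N(x)$ has points both inside and outside $G_i$. So $B_x$ meets the boundary of $G_i$. We count the points assigned to $i$ in two cases.

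If $\rho_x<\sigma_i/(2J)$, then $B_x$ lies in the selected shell. It also contains a point of $Y\cap T_i$, because $Y$ is a cover. By Claim 1, the shell has at most $7^dK/J$ such points. By Lemma 1 with $\sigma=0$, this case accounts for at most $b\,7^dK/J$ points $x$.

If $\rho_x\ge\sigma_i/(2J)$, cover $G_i$ by $(1+12J)^d\le(13J)^d$ balls of radius $\sigma_i/(2J)$. By Lemma 1, this case accounts for at most $b(13J)^d$ points $x$.

In total, step 5 adds at most

$$b^2\Big(\frac{7^d}J+\frac{(13J)^d}K\Big)\mathrm{OPT}_A\le\epsilon\,\mathrm{OPT}_A$$

points, all of them in $U\subseteq A$. □

## D The planar example

*Proof of Proposition 1.* Fix $L\ge1$ and let $k'=3^{L+2}$. For $1\le j\le L$, put $a_j=j+1$ and $b_j=a_j^2/2+1/4$. The set $T$ is a small generic perturbation of the following points:

- the *axis points* $o=(0,0)$ and $g_j=(a_j,0)$;
- two *clusters* of $k'-1$ points each, at $(0,1)$ and $(0,-1)$;
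- an upper and a lower *row*, with $3^j$ points at $(a_j,b_j)$ and at $(a_j,-b_j)$, respectively, for each $j$.

At most $k'/2$ points lie outside the clusters. Thus $m\le3k'$, and Theorem 1 gives $\mathrm{OPT}=O(1)$.

The neighborhood of a cluster point is its cluster together with $o$. Each $N(g_j)$ contains $o$, since $o$ is closer to $g_j$ than either cluster is.

A row point with index $j$ has squared distance $b_j^2$ to $g_j$, and $b_j^2+1/2$ to the cluster on its own side. Its squared distance to every other axis point, and to every point on the opposite side, is at least $b_j^2+1$. Its neighborhood therefore contains $g_j$, and otherwise only points of its own row and the cluster on its side.

In the first round of EMMA, $o$ scores at least $2(k'-1)$ and every other point scores at most $3k'/2$. So $o$ is selected, and exactly the row points remain unsatisfied.

Suppose now that the unsatisfied points are the row points with indices $1,\dots,j$. Then $g_j$ scores $2\cdot3^j$, and the other axis points score less. A point off the axis serves only one row, so it scores at most $1+\sum_{i\le j}3^i<2\cdot3^j$.

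EMMA thus selects $g_L,\dots,g_1$ in turn and makes $L+1=\Omega(\log m)$ queries. Since $S=\emptyset$, Safe passes on all of $T$, and Safe-EMMA makes the same choices. □
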